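# A Short Convergence Proof for Structured Dynamic Covariance Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound that Tsai, Kolar and Koyejo state for their two-stage estimator of time-varying covariances. The proof rests on a dichotomy. The iterates contract, with no noise term, until their objective value falls below that of a reference point, and from then on the least squares inequality bounds their error. The original theorem is false as printed, so it cannot be proved verbatim. We add one assumption with three parts, show by example that no part can be dropped, and obtain the original inequality with smaller constants.

**Keywords:** Dynamic covariance; Hard thresholding; Projected gradient descent; Spectral initialization.

## 1 Introduction

This note revisits the main guarantee of Tsai, Kolar and Koyejo (2020), cited below as TKK. They model a sequence of covariance matrices by sparse spatial and smooth temporal factors, and fit it by a spectral step followed by projected gradient descent. Their theorem bounds the error by a geometrically decaying term, a statistical term and a truncation term.

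The original argument measures distance up to a rotation, adds a QR step to the algorithm, and pays an expansion factor for each nonconvex operation. It also carries the noise through every contraction estimate. We need none of these devices. We compare the iterates with the best fit that uses the true spatial factors. Near that point, one Taylor expansion gives restricted convexity and smoothness, and one inequality handles thresholding and normalization together.

Our result differs from the printed theorem in three ways, each forced by a counterexample in Section 5.

1. We assume that the box constraint contains the truncated signal and that the individual components can be told apart.
2. We analyze the algorithm as TKK state it, without the auxiliary QR step. With that step, the bound fails even under our assumption.
3. Unless the sparsity level is large, the constant in the sample size depends on the smallest nonzero spatial loading.

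The original conditions on the step size, the tuning parameters and the statistical error are unchanged, and the conclusion is stronger. The only outside results used in the proof are the matrix Bernstein inequality and the Davis–Kahan theorem.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, tensor or pair of matrices. The spectral norm is $\|\cdot\|_2$, the largest absolute entry is $\|\cdot\|_\infty$, and the number of nonzero entries is $\|\cdot\|_0$. The columns of $V,B,U,D$ are $v_k,b_k,u_k,d_k$.

### 2.2 Problem Statement

For each $j\in[J]$ we observe independent centered vectors $x_j^{(1)},\dots,x_j^{(N)}\in\mathbb R^P$ and form $S_j=N^{-1}\sum_nx_j^{(n)}x_j^{(n)T}$. The model is
$$
E(S_j)=\Sigma_j^\star+E_j,\qquad \Sigma_j^\star=V^\star\operatorname{diag}(a_j^\star)V^{\star T},\qquad \|E_j\|_2<\sigma_K(\Sigma_j^\star).\tag{2.1}
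$$
The $K$ columns of $V^\star$ are orthonormal and are leading eigenvectors of every $E(S_j)$. They lie in $\mathcal C_V(s^\star)$, and the rows of $A^\star=(a_1^\star,\dots,a_J^\star)$ lie in $\mathcal C_A(c^\star,\gamma^\star)$. Here, for a positive semi-definite kernel matrix $G$,
$$
\mathcal C_V(s)=\{v:\|v\|=1,\ \|v\|_0\le s\},\qquad
\mathcal C_A(c,\gamma)=\{\alpha\in\operatorname{range}G:\ 0\le\alpha_j\le c,\ \alpha^TG^\dagger\alpha\le\gamma\}.
$$
Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue at least $\delta_A>0$, and put $\tilde{\mathcal C}_A=\mathcal C_A(c,\gamma)\cap\operatorname{range}\Pi$. A pair $(V,A)$ is *feasible* if the columns of $V$ lie in $\mathcal C_V(s)$ and the rows of $A$ lie in $\tilde{\mathcal C}_A$. The objective is
$$
f=\frac1{2J}\sum_{j=1}^J\|S_j-V\operatorname{diag}(a_j)V^T\|^2 .
$$

### 2.3 Related work

We know of no proof of the bound besides that of TKK. Our comments concern their arXiv text; we have not compared it with the journal version. Their contraction step requires a product of expansion factors, which exceeds $4$, to be at most $\beta^{-1/2}$, which is below $1.01$. We use none of their lemmas.

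Comparing hard thresholding with the objective value at a sparser point goes back to Jain, Tewari and Kar (2014). The closest argument to ours is that of Liu and Barber (2018). Our Lemma A.1 adapts their Lemma 1 to the sphere, and recursion (B.11) is a local form of the argument for their Theorem 1. Offsetting the curvature of a constraint set by a small gradient is the approach of Barber and Ha (2017).

The need for non-proportional temporal profiles is familiar from tensor uniqueness (Kruskal, 1977) and joint diagonalization (Afsari, 2007). As in TKK, the spectral step is controlled by the Bernstein and Davis–Kahan inequalities.

## 3 Methodology

We recall the two algorithms of TKK. As in their analysis, projections are exact Euclidean projections.

**Algorithm 1 (spectral initialization).** Let $V^0$ hold the $K$ leading eigenvectors of $M_N=J^{-1}\sum_jS_j$, and set $a^0_{kj}=v_k^{0T}S_jv_k^0$.

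**Algorithm 2 (refinement).** Given $(V^i,A^i)$, project the columns of $V^i-(\eta/J)\nabla_Vf$ onto $\mathcal C_V(s)$ and the rows of $A^i-\eta\nabla_Af$ onto $\tilde{\mathcal C}_A$. The result is $(V^{i+1},A^{i+1})$.

The error after $I$ iterations is
$$
\mathcal E_I=\sum_{j=1}^J\|V^I\operatorname{diag}(a_j^I)V^{IT}-\Sigma_j^\star\|^2 .
$$

## 4 Theory

### 4.1 Preliminaries

A rescaling merges the two step sizes. Put $B=J^{-1/2}A^T$, $z=(V,B)$ and $h=\eta/J$. Let $\mathcal S$ be the $P\times P\times J$ tensor with slices $J^{-1/2}S_j$, and define
$$
T(z)=\sum_{k=1}^Kv_k\otimes v_k\otimes b_k,\qquad T^\star=T(z^\star).
$$
Then $f(z)=\frac12\|T(z)-\mathcal S\|^2$ and $\mathcal E_I=J\|T(z^I)-T^\star\|^2$. Algorithm 2 sends $z$ to a feasible point $z^+$ nearest to $z-h\nabla f(z)$.

Call a tensor *admissible* if it is a sum of at most $2K$ terms $u\otimes u'\otimes b$ with $\|u\|_0,\|u'\|_0\le2s+s^\star$ and $b\in\operatorname{range}\Pi$. The statistical error of TKK is
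$$
\varepsilon_{stat}=J^{1/2}\epsilon,\qquad \epsilon=\sup_{X\ne0\text{ admissible}}\frac{\langle T^\star-\mathcal S,X\rangle}{\|X\|}.
$$
Their norm constraints on the factors do not affect this ratio. Their definition can also be read as allowing every $b\in\mathbb R^J$. That only enlarges $\varepsilon_{stat}$, and our theorem and examples hold under both readings.

### 4.2 Assumptions and Main Results

Let $L=\|A^\star\|_\infty$ and $\sigma=\min_j\sigma_K(\Sigma_j^\star)$. The constants of TKK are
$$
\xi^2=\frac{16}{\sigma^2}+\Big(1+\frac{8c}\sigma\Big)^2,\qquad \mu=\frac{17}8(1+L^2)^{1/2},\qquad \beta=1-\frac{\eta}{4J\xi^2},
$$
$$
\tau=\frac1J\Big\{\frac92+\Big(\frac12\vee\frac K8\Big)\Big\},\qquad I_0^2=\frac1{16\xi^2(1+L^2/J)}\wedge\frac J4,\qquad \chi=\frac{4\beta^{1/2}(1+32L^2)}{(1-2I_0/\sqrt J)^2}.
$$
The first three assumptions are theirs.

**Assumption 1.** $0<\eta\le J^{1/2}/\{64(1+\|A^0\|_\infty^2)\}$.

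**Assumption 2.** $c\ge c^\star$, $\gamma\ge\gamma^\star$, $s\ge[\{4(1/\chi-1)^{-2}+1\}\vee2]s^\star$ and $\delta_A\le\sigma^2/(16\gamma^\star)$.

**Assumption 3.** $\varepsilon_{stat}^2\le JI_0^2\{(\beta^{1/2}-\beta)/(\tau\eta)\wedge3\min_j(1+\|a_j^\star\|_\infty^2)\}$.

Under these assumptions and the sampling conditions of Theorem 4.1 below, TKK assert that
$$
\mathcal E_I\le4\mu^2\xi^2\beta^{I/2}\mathcal E_0+\frac{2\tau\mu^2\eta}{\beta^{1/2}-\beta}\,\varepsilon_{stat}^2+2K\gamma^\star\delta_A.\tag{4.1}
$$

To state the missing hypothesis, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M^\star=E(M_N)$, with $\lambda_{P+1}=0$. Define
$$
g=\min_{k\le K}(\lambda_k-\lambda_{k+1}),\qquad \omega(B)=\min\{\|Bx\|:\|x\|=1,\ \|x\|_0\le2\},\qquad \omega=\omega(\Pi B^\star).
$$

**Assumption 4.** (a) The entries of $A^\star\Pi$ are at most $c$. (b) $g>0$. (c) $\omega\ge\mu/\xi$.

Part (a) holds when $c\ge L+\sigma/4$. Since $\mu/\xi\le17\sigma/32$, part (c) holds when $\omega\ge17\sigma/32$, which is always so for $K=1$. Both parts hold for all large $c$ provided no two truncated temporal profiles are proportional.

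Let $\nu$ be the smallest nonzero absolute entry of $V^\star$.

**Theorem 4.1.** *Let $J\ge4$ and $0<\delta_0<1$. Suppose that (2.1) and Assumption 4 hold, that $\|x_j^{(n)}\|^2\le PL$ almost surely, and that $N\ge C_0KP\log(PJ/\delta_0)$ for a sufficiently large $C_0$. Then, with probability at least $1-\delta_0$, Assumptions 1–3 imply that for every $I\ge0$*
$$
\mathcal E_I\le3\mu^2\xi^2\beta^{I}\mathcal E_0+27\mu^2\varepsilon_{stat}^2+2K\gamma^\star\delta_A,\tag{4.2}
$$
*and hence (4.1). They also imply $\limsup_I\mathcal E_I\le4\varepsilon_{stat}^2+K\gamma^\star\delta_A$.*

*The constant $C_0$ depends only on $L,\xi,g$ and $\nu$. It does not depend on $\nu$ if*
$$
(s^\star/s)^{1/2}\le h\omega^2/2.\tag{4.3}
$$

To see that (4.2) implies (4.1), note that $\beta^{1/2}-\beta\le(1-\beta)/2$ and $\tau\ge5/J$, so
$$
\frac{\beta^{1/2}-\beta}{\tau\eta}\le\frac1{40\xi^2}.\tag{4.4}
$$
The coefficient of $\varepsilon_{stat}^2$ in (4.1) is therefore at least $80\mu^2\xi^2$.

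The constant $C_0$ of TKK also depends on $L$, $\xi$ and an eigengap. Condition (4.3) is weaker than the inequality $1+2\{s^\star/(s-s^\star)\}^{1/2}\le\beta^{-1/2}$, which their contraction step needs.

Our proof uses only $\xi\ge9$ and $\xi\ge\mu/\omega$. So if (c) fails but $\omega>0$, the theorem remains true with $\xi$ replaced everywhere by $\mu/\omega$.

The theorem follows from the two results below. All proofs are in the Supplementary Material.

### 4.3 Linear Convergence

Let $\pi$ be the projection onto the convex set $J^{-1/2}\tilde{\mathcal C}_A$. Define
$$
\hat b_k=J^{-1/2}(v_k^{\star T}S_jv_k^\star)_{j\in[J]},\qquad \bar b_k=\pi(\hat b_k),\qquad \bar z=(V^\star,\bar B),\qquad \bar T=T(\bar z).
$$
Up to a constant, $f(V^\star,B)=\frac12\|B-\hat B\|^2$. Thus the reference point $\bar z$ is the best feasible fit with spatial factor $V^\star$.

In Sections 4.3–4.4 and B–D, constants in $O(\cdot)$ depend only on $L,\xi,g$. We fix a small radius $\rho$ in terms of these three numbers, and also take $\rho<\nu$ if (4.3) fails. We then fix $\zeta>0$ small in terms of $L,\xi,g,\rho$, and work under Assumptions 1–4 on the event
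$$
\max_j\|S_j-E(S_j)\|_2\le\zeta K^{-1/2}.\tag{4.5}
$$
We choose the labels and signs of the $v_k^\star$ so that $M^\star v_k^\star=\lambda_kv_k^\star$ and $v_k^{0T}v_k^\star\ge0$.

**Theorem 4.2.** *If $\|z^1-\bar z\|=O(\zeta)$, then for every $I\ge1$,*
$$
f(z^I)\le f(\bar z)\qquad\text{or}\qquad\|T(z^I)-\bar T\|\le\mu\beta^{I/2}\|z^1-\bar z\|.
$$

The statement starts from $z^1$ because $z^0$ need not be sparse or smooth.

### 4.4 Sample Complexity of Spectral Initialization

Let $t=\|B^\star-\Pi B^\star\|$ be the rescaled truncation error.

**Theorem 4.3.** *If $C_0\ge10L^2/\zeta^2$, then (4.5) has probability at least $1-\delta_0$. On this event,*
$$
\|z^1-\bar z\|=O(\zeta)\qquad\text{and}\qquad\|z^1-\bar z\|\le\xi\|T(z^0)-T^\star\|+2\epsilon+\zeta t .
$$

The first bound lets us apply Theorem 4.2. The second produces the term $\mathcal E_0$ in (4.2).

## 5 Counterexamples

These examples justify our changes and play no part in the proof. Examples 1 and 2 refute the printed theorem, with or without the QR step. Throughout, $s=9s^\star$, which always meets the condition on $s$ in Assumption 2, and all signs are independent and uniform.

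**Example 1 (only 4(a) fails).** Let $K=1$, $J=12$, $x_j^{(n)}=\pm e_1$ and $c=c^\star=1$. Then $A^\star=\mathbf 1^T$ and $\mathcal E_0=\varepsilon_{stat}=0$. Put $p=\mathbf 1+e_1/8\in\mathbb R^{12}$ and $G=pp^T+\mathrm{Id}/64$. Splitting $\mathbf 1$ along $p$ and $p^\perp$ gives $\mathbf 1^TG^{-1}\mathbf 1\le2$, so we may take $\gamma=\gamma^\star=2$ and $\delta_A=1/32$.

Feasible profiles are $\alpha p$ with $\alpha\le8/9$. Hence $\mathcal E_I\ge11/81$ for all $N$ and all $I\ge1$. The right side of (4.1) is $1/8$, which is smaller.

The next three examples have $P=K=2$, $J=4$, $V^\star=\mathrm{Id}$, $G=\mathrm{Id}$, $c=c^\star=11$, $\gamma=\gamma^\star=10^3$, $\eta=10^{-4}$ and $\delta_A=N^{-2}$. The samples are $(\pm\sqrt{a_{1j}^\star},\pm\sqrt{a_{2j}^\star})$. Then $S_j-\Sigma_j^\star$ has zero diagonal and off-diagonal entry $r_j$, where $\sqrt N\,r$ has a nondegenerate Gaussian limit. Since $\varepsilon_{stat}^2\le2\|r\|^2$, Assumptions 1–3 hold with probability tending to one. Write $A_1,A_2$ for the rows of $A^\star$, $\bar r$ for the mean of the $r_j$, and $n=(1,-1,1,-1)$.

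**Example 2 (only 4(b) fails).** Let $A_1=\mathbf 1+n/2$ and $A_2=\mathbf 1-n/2$, so that $\omega=2^{-1/2}>\sigma$. When $\bar r\ne0$, the columns of $V^0$ are $(1,\pm1)/\sqrt2$, and all entries of $A^0$ tend to $1$ as $N\to\infty$. At $r=0$ both gradients vanish at this point, and the update is continuous there. So, for each fixed $I$, both $\mathcal E_I$ and $\mathcal E_0$ tend to $2$ in probability. If $4\mu^2\xi^2\beta^{I/2}<1$, then (4.1) fails with probability tending to one.

When $g>0$, each iterate is a smooth function of $r$ near $0$. To first order, $A=A^\star$, $v_1=e_1+\theta_1e_2$ and $v_2=e_2+\theta_2e_1$. With $\phi=\theta_1A_1+\theta_2A_2$, the leading term of the error is $2\|\phi\|^2$, and the linearized algorithms are
$$
\theta_1^0=-\theta_2^0=\bar r/g,\qquad \theta_k\leftarrow\theta_k-\tfrac h2\langle A_k,\phi-r\rangle.\tag{5.1}
$$
For fixed $I$, the delta method shows that (5.1) gives the limit law of $N\mathcal E_I$.

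**Example 3 (only 4(c) fails).** Let $A_1=(1+g)\mathbf 1+dn$ and $A_2=\mathbf 1-dn$. As $g\to0$, the linear map $r\mapsto g\phi^I$ tends to $r\mapsto2d\bar r(1-4hd^2)^In$. Choose $d$ so small that $(1-4hd^2)^2>\beta^{1/2}$. Then choose $I$ with $(1-4hd^2)^{2I}>8\mu^2\xi^2\beta^{I/2}$, the constants being evaluated at $g=0$. Multiply (4.1) by $Ng^2$, and let $N\to\infty$ and then $g\to0$. The last two terms vanish, and (4.1) fails with probability tending to one.

**Example 4 (the QR step).** Let $A_1=(8,4,8,4)$ and $A_2=(10,1,10,1)$. Then $g=1/2$ and $\omega>1=\sigma$, so Assumption 4 holds. The QR step resets $\theta_2$ to $-\theta_1$, and (5.1) becomes
$$
\theta_1\leftarrow(1+4h)\theta_1+\tfrac h2\langle A_1,r\rangle .
$$
Every coefficient of the linear form $\theta_1^I$ is thus at least $(1+4h)^I/2$. The right side of (4.1) is $O(\|r\|^2+N^{-2})$ uniformly in $I$. Letting $N\to\infty$ and then $I\to\infty$, we find that (4.1) fails with probability tending to one.

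**Example 5 ($C_0$ cannot depend on $L,\xi$ and a lower bound for $g$ alone).** Fix $C_0$ and let $P\to\infty$. Take $K=1$, $J=4$, $G=\mathrm{Id}$, $A^\star=\mathbf 1^T$, $c=2$, $\gamma=\gamma^\star=16$, $\eta=P^{-3}$, $\delta_0=\delta_A=1/P$ and $N=P\lceil C_0\log(4P^2)\rceil$. With $\nu=P^{-1/3}$, let
$$
v^\star=(1-\nu^2)^{1/2}e_1+\nu e_2,\qquad u=(P-2)^{-1/2}\sum_{i\ge3}e_i,\qquad p=u+P^{-1/4}\sum_{i=3}^{20}e_i .
$$
Here $s=18$. A sample equals $(P/2)^{1/2}(\pm v^\star\pm u/2)$ with probability $2/P$, and $\pm p/2$ otherwise. The model and Assumption 4 hold, with $g\to1/2$.

Consider the event that, at each $j$, exactly $2N/P$ samples are of the first kind and a strict majority of these have equal signs. It has probability $\gtrsim(\log P)^{-2}\gg\delta_0$. On it,
$$
S_j=v^\star v^{\star T}+\tfrac14uu^T+\tfrac14(1-2/P)pp^T+\tfrac12\varrho_j(v^\star u^T+uv^{\star T}),\qquad 1/\log P\lesssim\varrho_j\le1 .
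$$
The entries of $S_j-\Sigma_j^\star$ are $O(P^{-1/2})$. So $\varepsilon_{stat}^2=O(1/P)$, and Assumptions 1–3 hold. Also $\|S_j\|_2\le2$, and all entries of $S_j$ are at least $P^{-2}$.

The eigenvector equation for the positive leading eigenvector $v^0$ gives $\min_iv_i^0\ge P^{-2}/2$ and
$$
v_2^0=\nu\langle v^\star,v^0\rangle,\qquad v_i^0\gtrsim P^{-1/4}\langle u,v^0\rangle\gtrsim\frac{P^{-1/4}}{\log P}\langle v^\star,v^0\rangle\quad(3\le i\le20).
$$
A gradient step moves each entry by $O(P^{-3})$, so the first projection discards coordinate $2$.

Each gradient step replaces $v\ge0$ by a nonnegative combination $\alpha_0v+\sum_j\alpha_jS_jv$, whose norm is at most $\alpha_0+2\sum_j\alpha_j$. By induction, the retained entries stay at least $P^{-2}/2$, and the support never changes again. Thus $\mathcal E_I\ge P^{-2/3}$ for all $I\ge1$, whereas the right side of (4.1) tends to $O(1/P)$ as $I\to\infty$.

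## 6 Discussion

Comparing objective values keeps the noise out of the contraction. This shortens the proof and gives the absolute constant $4$ in the limiting error. We do not claim that Assumption 4 is the weakest possible repair. In particular, it excludes exactly proportional temporal profiles, a case our examples do not decide.

# Supplementary Material

## A Projection to constraint sets

**Lemma A.1.** *Let $s\ge s^\star$, let $v^\star\in\mathcal C_V(s^\star)$, and let $v^+$ be a point of $\mathcal C_V(s)$ nearest to $y$. Put $\kappa=0$ if $\operatorname{supp}v^\star\subseteq\operatorname{supp}v^+$, and $\kappa=(s^\star/s)^{1/2}$ otherwise. Then*
$$
\|y-v^\star\|^2-\|y-v^+\|^2\ge(1-\kappa)\langle y,v^+\rangle\|v^+-v^\star\|^2 .
$$

*Proof.* We may assume $y\ne0$. Then $y=rv^++y_{F^c}$, where $r=\langle y,v^+\rangle>0$ and $F$ indexes $s\wedge P$ entries of $y$ of largest magnitude. The left side equals
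$$
r\|v^+-v^\star\|^2-2\langle y_{F^c},v^\star\rangle .
$$
Let $n=|\operatorname{supp}v^\star\setminus F|$. If $n=0$, we are done.

Otherwise put $\theta=\min_{i\in F}|v_i^+|$, so that $\|y_{F^c}\|_\infty\le r\theta$. At least $s-s^\star+n\ge n/\kappa^2$ indices of $F$ lie outside $\operatorname{supp}v^\star$. Hence
$$
2\langle y_{F^c},v^\star\rangle\le2r\theta\sqrt n\,\|v^\star_{F^c}\|\le r\kappa\big(n\theta^2/\kappa^2+\|v_{F^c}^\star\|^2\big)\le r\kappa\|v^+-v^\star\|^2.\qquad\square
$$

## B Linear Convergence

### B.1 Bounds near the reference point

Assumption 3 and (4.4) give $\epsilon\le1/(25\xi^2)$. Since $\mu/\xi\le\omega\le L$ and $\mu^2\ge9L$,
$$
\epsilon\le\omega^2/(225L)\le\omega/225.\tag{B.1}
$$

Truncation changes each row of $A^\star$ by at most $(\gamma^\star\delta_A)^{1/2}\le\sigma/4$ in Euclidean norm. Hence $Jt^2\le K\gamma^\star\delta_A$, and the truncated rows are positive. They remain in the ellipsoid, so $\tilde z=(V^\star,\Pi B^\star)$ is feasible by Assumption 4(a). Put $\tilde T=T(\tilde z)$. As $T^\star-\tilde T$ is orthogonal to every admissible $X$,
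$$
|\langle\tilde T-\mathcal S,X\rangle|\le\epsilon\|X\|.\tag{B.2}
$$
The choice $X=\sum_kv_k^\star\otimes v_k^\star\otimes\Pi(\hat b_k-b_k^\star)$ gives $\|\Pi(\hat B-B^\star)\|\le\epsilon$. Since $\pi=\pi\circ\Pi$ is nonexpansive,
$$
\|\bar T-\tilde T\|=\|\bar B-\Pi B^\star\|\le\epsilon.\tag{B.3}
$$

The event (4.5), Lemma E.2 and $\|S_j\|_2\le3L$ give
$$
|\langle\mathcal S-E\mathcal S,u\otimes v\otimes b\rangle|\le\zeta K^{-1/2}\|u\|\|v\|\|b\|,\qquad \|V^0-V^\star\|+\|B^0-\hat B\|=O(\zeta).\tag{B.4}
$$
Put $a=\|A^0\|_\infty$. Assumption 1 and $J\ge4$ give $h(1+a^2)\le1/128$. Since $\pi(0)=0$, we also have $\|\bar b_k\|\le\|\hat b_k\|\le a+O(\zeta)$.

Let $\mathcal N$ be the set of feasible points within distance $\rho$ of $\bar z$. For $z\in\mathcal N$ and $m=\max_k\|b_k\|$, these bounds yield
$$
0.9\,\omega\le\omega(B)\le m\le1.01L,\qquad h(1+m^2)\le1/100.\tag{B.5}
$$

### B.2 Curvature

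For $w=(U,D)$, define $q(w)=2\omega^2\|U\|^2+\|D\|^2$. Assumption 4(c) and $\xi\ge9$ give $q(w)\ge9\xi^{-2}\|w\|^2$.

**Lemma B.1.** *Let $z=(V,B)$ and $z'=z+w$ have spatial factors with unit columns, both within distance $\rho$ of $V^\star$. Suppose that $B$ satisfies the first chain of inequalities in (B.5). Then*
$$
\tfrac34q(w)\le\|T(z')-T(z)\|^2\le4(1+m^2)\|w\|^2 .
$$

*Proof.* We have
$$
T(z')-T(z)=\sum_k\big\{(v_k'\otimes u_k+u_k\otimes v_k)\otimes b_k+v_k'\otimes v_k'\otimes d_k\big\}.
$$
Let $\rho_k=\|v_k-v_k^\star\|+\|v_k'-v_k^\star\|$. Since $u_k\perp v_k+v_k'$, we have $|u_k^Tv_k^\star|\le\rho_k\|u_k\|$. Replace $v_k$ and $v_k'$ by $v_k^\star$, and replace $u_k$ by its component $u_k^\circ$ orthogonal to $v_k^\star$. This changes the sum by
$$
O\Big(\sum_k\rho_k(\|u_k\|+\|d_k\|)\Big)=O(\rho)\|w\|.
$$

Extend $V^\star$ to an orthonormal basis. Put $\theta_{lk}=v_l^{\star T}u_k$, with $u_k=0$ and $b_k=0$ for $k>K$. In this basis, the new sum has squared norm
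$$
\|D\|^2+\sum_{k\ne l}\|\theta_{lk}b_k+\theta_{kl}b_l\|^2 .
$$
The last sum lies between $2\omega(B)^2\|U^\circ\|^2$ and $4m^2\|U^\circ\|^2$. As $\|U^\circ\|=\{1-O(\rho)\}\|U\|$ and $0.9^2>3/4$, the claim follows for small $\rho$. $\square$

For $z\in\mathcal N$, the lemma and (B.3) give $\|T(z)-\tilde T\|\le\epsilon+O(\rho)$. By (B.1) and (B.2), every admissible $X$ then satisfies
$$
|\langle T(z)-\mathcal S,X\rangle|\le\frac{\omega^2}{100L}\|X\|.\tag{B.6}
$$
Taking $X=2v_k\otimes v_k\otimes b_k$ gives
$$
|\langle\nabla_{v_k}f(z),v_k\rangle|\le\omega^2/40.\tag{B.7}
$$

**Lemma B.2.** *If $z$ and $z'=z+w$ lie in $\mathcal N$, then*
$$
\tfrac13q(w)\le f(z')-f(z)-\langle\nabla f(z),w\rangle\le\tfrac1{2h}\|w\|^2.\tag{B.8}
$$
*If $\bar z+w$ is any feasible point, then*
$$
\langle\nabla f(\bar z),w\rangle\ge-O(\zeta)\|w\|-q(w)/100.\tag{B.9}
$$

*Proof.* The middle expression in (B.8) equals $\frac12\|T(z')-T(z)\|^2+\langle T(z)-\mathcal S,R\rangle$, where
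$$
R=\sum_k\big\{u_k\otimes u_k\otimes b_k'+(u_k\otimes v_k+v_k\otimes u_k)\otimes d_k\big\}.
$$
Each rank-one term is admissible. By (B.6) and $\omega\le L$,
$$
|\langle T(z)-\mathcal S,R\rangle|\le\big(1.01\,\omega^2\|U\|^2+2\omega\|U\|\|D\|\big)/100\le q(w)/50 .
$$
Lemma B.1 and (B.5) now give (B.8).

The temporal part of $\langle\nabla f(\bar z),w\rangle$ is $\langle\bar B-\hat B,D\rangle$. It is nonnegative because $\pi$ projects onto a convex set. Since $v_k^\star$ is an eigenvector of every $E(S_j)$, (B.4) shows that the component of $\nabla_{v_k}f(\bar z)$ orthogonal to $v_k^\star$ has norm $O(\zeta K^{-1/2})$. The component along $v_k^\star$ is bounded by (B.7), and $u_k^Tv_k^\star=-\|u_k\|^2/2$. Summing over $k$ gives (B.9). $\square$

Adding (B.9) to the lower bound in (B.8) at $\bar z$, and minimizing over $\|w\|$, gives
$$
f(z)\ge f(\bar z)-O(\zeta^2)\qquad(z\in\mathcal N).\tag{B.10}
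$$

### B.3 Proof of Theorem 4.2

Let $z\in\mathcal N$, $y=z-h\nabla f(z)$, $w=z-\bar z$ and $w^+=z^+-\bar z$. Define $\Psi(w)=\|w\|^2-hq(w)/3$. By (B.5), $0.99\|w\|^2\le\Psi(w)\le\|w\|^2$.

*Step 1: the next iterate is nearby.* With $T'$ the derivative of $T$,
$$
\langle\nabla f(z)-\nabla f(\bar z),w^+\rangle=\langle T(z)-\bar T,T'(\bar z)w^+\rangle+\langle T(z)-\mathcal S,\{T'(z)-T'(\bar z)\}w^+\rangle .
$$
The first term is $O(\|w\|\|w^+\|)$, by Lemma B.1 and the orthonormality of $V^\star$. So is the second, by (B.6), because $\{T'(z)-T'(\bar z)\}w^+$ is a sum of admissible rank-one tensors whose norms total $O(\|w\|\|w^+\|)$.

Now $\|y-z^+\|\le\|y-\bar z\|$ and (B.9) give
$$
\|w^+\|^2\le2\langle w-h\nabla f(z),w^+\rangle\le O(\|w\|+\zeta)\|w^+\|+hq(w^+)/50 .
$$
Hence $\|w^+\|=O(\|w\|+\zeta)$.

*Step 2: the recursion.* Suppose that $z^+\in\mathcal N$. Expanding the squares and applying (B.8),
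$$
\begin{aligned}
\|y-z^+\|^2-\|y-z\|^2&\ge2h\{f(z^+)-f(z)\},\\
\|y-\bar z\|^2-\|y-z\|^2&\le2h\{f(\bar z)-f(z)\}+\Psi(w)-hq(w)/3 .
\end{aligned}
$$
Since $z$ is feasible, the first line shows that $f(z^+)\le f(z)$.

Apply Lemma A.1 to each spatial column $y_k$. By (B.7), $\langle y_k,v_k^+\rangle\ge\langle y_k,v_k\rangle\ge1-h\omega^2/40$. Also $\kappa\le h\omega^2/2$: either (4.3) holds, or $\|v_k^+-v_k^\star\|\le\rho<\nu$ and $\kappa=0$. So $(1-\kappa)\langle y_k,v_k^+\rangle\ge1-2h\omega^2/3$. For the temporal columns, convexity gives the same inequality with factor $1$. Summing over all columns,
$$
\|y-\bar z\|^2-\|y-z^+\|^2\ge\Psi(w^+).
$$
Combining the last three displayed inequalities with $hq(w)/3\ge(1-\beta)\Psi(w)$ yields
$$
\Psi(w^+)\le\beta\Psi(w)+2h\{f(\bar z)-f(z^+)\}.\tag{B.11}
$$

*Step 3: iteration.* By the hypothesis and (B.10), there is $C=O(1)$ such that $\Psi(z^1-\bar z)\le C\zeta^2$ and $f(\bar z)-f\le C\zeta^2/(8\xi^2)$ on $\mathcal N$. If $\Psi(w)\le C\zeta^2$, then Step 1 puts $z^+$ in $\mathcal N$, and (B.11) gives $\Psi(w^+)\le C\zeta^2$. So all iterates from $z^1$ on lie in $\mathcal N$, and their objective values are nonincreasing.

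If $f(z^I)>f(\bar z)$, the last term of (B.11) is therefore negative at every step up to $I$. This gives $0.99\|z^I-\bar z\|^2\le\beta^{I-1}\|z^1-\bar z\|^2$. By Lemma B.1 and $\beta\ge0.99$,
$$
\|T(z^I)-\bar T\|\le2.02(1+L^2)^{1/2}\|z^I-\bar z\|\le\mu\beta^{I/2}\|z^1-\bar z\|.\qquad\square
$$

## C Proof of Theorem 4.3

*Step 1: probability.* The matrix $S_j-E(S_j)$ is a sum of $N$ independent centered matrices of spectral norm at most $PL/N$. Its variance parameter is at most $PL\|E(S_j)\|_2/N\le2PL^2/N$. For $\zeta\le L$, Lemma E.1 and a union bound show that (4.5) fails with probability at most
$$
2PJ\exp\{-N\zeta^2/(5KPL^2)\}\le\delta_0 .
$$

*Step 2: temporal factors.* Since $V^0$ is orthonormal, $\nabla_Bf(z^0)=0$, so $b_k^1=\pi(b_k^0)$. By (B.4), and by (B.3) with $\pi(b_k^\star)=\Pi b_k^\star$,
$$
\|B^1-\bar B\|\le\min\{O(\zeta),\ \|B^0-B^\star\|+\epsilon\}.\tag{C.1}
$$

*Step 3: spatial factors.* The gradient step sends $v_k^0$ to $Y_kv_k^0$, where
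$$
Y_k=(1-2h\|b_k^0\|^2)\,\mathrm{Id}+2hH_k,\qquad H_k=J^{-1}\sum_ja_{kj}^0S_j .
$$
We have $0\preceq H_k\preceq aM_N$ and $\|M_N\|_2=J^{-1}\sum_ja_{1j}^0\le a$. Hence $\|Y_k-\mathrm{Id}\|_2\le2ha^2\le1/64$.

Let $U=V^1-V^\star$, and write $u_k=u_k^\circ-\frac12\|u_k\|^2v_k^\star$ with $u_k^\circ\perp v_k^\star$. The definition of $v_k^1$ gives $u_k^TY_kv_k^0\ge0$. Writing $v_k^0=v_k^\star+(v_k^0-v_k^\star)$ and summing over $k$,
$$
\tfrac{63}{128}\|U\|^2\le\tfrac{65}{64}\|U\|\|V^0-V^\star\|+2h\,\Xi,\qquad \Xi=\Big\langle\mathcal S,\sum_ku_k^\circ\otimes v_k^\star\otimes b_k^0\Big\rangle .
$$

Both $E\mathcal S$ and $T^\star$ are orthogonal to every tensor $u_k^\circ\otimes v_k^\star\otimes b$. So (B.4) gives $\Xi\le a\zeta\|U\|$.

For a second bound, split $b_k^0$ into $\Pi b_k^0$ and the remainder. The first part yields an admissible tensor of norm at most $a\|U\|$. For the remainder, use (B.4) and $\|B^0-\Pi B^0\|\le r_0+t$, where $r_0=\|z^0-z^\star\|$. This gives $\Xi\le\{a\epsilon+\zeta(r_0+t)\}\|U\|$.

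As $h$ and $ha$ are at most $1/128$, we conclude that
$$
\|V^1-V^\star\|\le2.07\|V^0-V^\star\|+\min\{\zeta,\ \epsilon+\zeta(r_0+t)\}.\tag{C.2}
$$

*Step 4: conclusion.* Adding (C.1) and (C.2) gives $\|z^1-\bar z\|=O(\zeta)$ and, by Cauchy–Schwarz,
$$
\|z^1-\bar z\|\le(2.3+\zeta)r_0+2\epsilon+\zeta t .
$$
Lemma B.1 applies to $z=z^\star$ and $z'=z^0$, because $\omega(B^\star)\ge\omega$. It gives $r_0\le(4/27)^{1/2}\xi\|T(z^0)-T^\star\|$. Finally, $(2.3+\zeta)(4/27)^{1/2}<1$ for small $\zeta$. $\square$

## D Proof of Theorem 4.1

Take $C_0\ge10L^2/\zeta^2$ and work on the event (4.5). The case $I=0$ is trivial. For $I\ge1$, the tensor $X=T(z^I)-\tilde T$ is admissible, and hence orthogonal to $T^\star-\tilde T$. Thus
$$
\mathcal E_I=J(\|X\|^2+t^2),\qquad Jt^2\le K\gamma^\star\delta_A.\tag{D.1}
$$

If $f(z^I)\le f(\bar z)$, then $f(z^I)\le f(\tilde z)$. By (B.2),
$$
0\ge f(z^I)-f(\tilde z)=\tfrac12\|X\|^2+\langle\tilde T-\mathcal S,X\rangle\ge\tfrac12\|X\|^2-\epsilon\|X\|,
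$$
so $\|X\|\le2\epsilon$. Otherwise Theorems 4.2 and 4.3, together with (B.3), give
$$
\|X\|\le\epsilon+\mu\beta^{I/2}\{\xi(\mathcal E_0/J)^{1/2}+2\epsilon+\zeta t\}.
$$
These two bounds and (D.1) prove the claim about $\limsup_I\mathcal E_I$.

For $\mu\zeta\le1/2$, both bounds imply
$$
\|X\|\le\mu\xi\beta^{I/2}(\mathcal E_0/J)^{1/2}+3\mu\epsilon+t/2 .
$$
Squaring, using $(x+y+z)^2\le3(x^2+y^2+z^2)$, and substituting into (D.1) proves (4.2). $\square$

## E Known Results

**Lemma E.1** (Tropp, 2015, Theorem 6.6.1). *Let $X_1,\dots,X_N$ be independent, centered, symmetric $P\times P$ random matrices with $\|X_n\|_2\le R$, and let $v=\|\sum_nE(X_n^2)\|_2$. For $x>0$,*
$$
\Pr\Big(\Big\|\sum_nX_n\Big\|_2\ge x\Big)\le2P\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
$$

**Lemma E.2** (Yu, Wang and Samworth, 2015). *Let $v$ and $\hat v$ be unit eigenvectors for the $k$th largest eigenvalues of symmetric matrices $M$ and $\hat M$, with $v^T\hat v\ge0$. If the $k$th eigenvalue of $M$ is at distance at least $g>0$ from all its other eigenvalues, then $\|\hat v-v\|\le2^{3/2}\|\hat M-M\|_2/g$.*
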